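\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\npdi}{\nu_{\mathrm{PDI}}}
\newcommand{\nsym}{\nu_{\mathrm{sym}}}
\newcommand{\nmix}{\nu_{\mathrm{mix}}}

\begin{document}

\title[The price of Kronecker products]{The price of Kronecker products in kernel tests of independence against local alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive definite independent (PDI) kernels extend HSIC and distance covariance beyond Kronecker products. We determine how much power this can add, for bounded continuous kernels and local (Pitman) alternatives. If a PDI kernel detects a family of alternatives of size $\varepsilon\to0$ with $t/\varepsilon^{2}$ observations, then a finite sum of Kronecker products does so with $O(t^{2})/\varepsilon^{2}$ observations. When one variable takes $k$ values, $O(\sqrt{k}\,t)/\varepsilon^{2}$ observations suffice. Both bounds are optimal in the worst case, the first even for $2$-symmetric PDI kernels. We also show that $2$-symmetric kernels can themselves lose more than any power of $\log t$. For this we write $(x_1^2+\dots+x_n^2)(y_1^2+\dots+y_n^2)$ as a sum of $O\big(n^{2}/4^{(\log_2 n)^{1/4}}\big)$ squares of real bilinear forms.
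\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

Let $\pi$ be a probability on $X\times Y$ with marginals $P$ and $Q$. Many tests of independence estimate
\begin{equation}\label{energy}
\iint \I((x,y),(x',y'))\,d[\pi-P\otimes Q](x,y)\,d[\pi-P\otimes Q](x',y').
\end{equation}
In HSIC \cite{gretton} and in distance covariance \cite{srb,lyons,sejdinovic}, the kernel $\I$ is a Kronecker product $\gamma(x,x')\varsigma(y,y')$. Guella \cite{guella} argued that this form is too narrow. He introduced positive definite independent (PDI) kernels, which keep only the positivity that \eqref{energy} needs, and later extended them to several variables \cite{guella2}.

The theory in \cite{guella} is developed mainly for $2$-symmetric kernels, those unchanged when $y$ and $y'$ are exchanged. Its examples are mixtures of Kronecker products, up to terms that do not affect \eqref{energy}. So there are three nested classes, and it is natural to ask whether the larger ones give better tests.

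Here is a small example. Let $X$ and $Y$ have five points each, so that the perturbations of $P\otimes Q$ with the same marginals form a space of $4\times4$ matrices. Suppose we look for dependence in the span of the four matrices that give the coordinates of a product of quaternions. The projection onto this span is a PDI kernel, and its test has $4$ degrees of freedom where Pearson's test has $16$. Euler's four square identity implies that no $2$-symmetric kernel can use this information: its worst signal to noise ratio on the span is no better than that of Pearson's test.

We compare the three classes on arbitrary families of local alternatives. The kernel is bounded and continuous, may depend on the marginals and on the family, and stays fixed as the sample grows. We make no claim about kernels that vary with the sample size.

In Section \ref{local} we show that the sample size needed by a kernel is given, up to constants, by an index $\nu$. We write $\npdi\le\nsym\le\nmix$ for the best index in each class.

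In Section \ref{mixtures} we prove that
$$
\nmix\le 3\,\npdi^{2},\qquad\text{and}\qquad \nmix\le 2\sqrt{k}\,\npdi\quad\text{if $P$ is supported on $k$ points.}
$$
The first bound involves neither the dimension of the data nor the smoothness of the alternatives. For marginals with infinite supports, we show that its exponent is attained by an explicit $2$-symmetric kernel. Thus the largest possible gain of PDI kernels over all mixtures of HSIC and distance covariance statistics is exactly quadratic.

In Section \ref{squares} we show that every real identity
\begin{equation}\label{sos}
(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_n^2)=f_1(x,y)^2+\dots+f_r(x,y)^2,
\end{equation}
with bilinear $f_j$, gives alternatives with $\nsym\ge\sqrt{mn/r}\;\npdi$, provided the supports are large enough. It follows that the factor $\sqrt k$ is optimal.

Finding the least $r$ in \eqref{sos} is Hurwitz's problem \cite{shapiro,hwy}. For $m=n$ the Hurwitz--Radon matrices give $r=O(n^2/\log n)$. Hrube\v{s} \cite{hrubes} obtained $O(n^{1.62})$ over $\mathbb{C}$ and in positive characteristic, but we need real coefficients, for which we know of no earlier improvement in order. We prove that
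$$
r\le 32\,n^{2}/4^{(\log_2 n)^{1/4}}
$$
is possible over $\R$. As a consequence, $\nsym/\npdi$ is not bounded by any power of $\log\npdi$. We do not determine its exact growth in terms of $\npdi$.

Section \ref{definitions} contains the definitions and background, and Section \ref{proofs} contains the proofs.

\section{\textbf{Definitions}}\label{definitions}

Throughout, $X$ and $Y$ are Polish spaces with Borel probabilities $P$ and $Q$. All kernels are real, symmetric, bounded and continuous.

\medskip
-\textbf{PDI kernels}

A kernel $\gamma$ on $X$ is \textbf{conditionally negative definite (CND)} if $\iint\gamma\,d\mu\,d\mu\le0$ for every finitely supported signed measure $\mu$ of total mass zero. A kernel $\I$ on $X\times Y$ is \textbf{PDI} if $\iint\I\,d\lambda\,d\lambda\ge0$ for every finitely supported signed measure $\lambda$ whose two marginals vanish. It is \textbf{$2$-symmetric} if
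$$
\I((x,y),(x',y'))=\I((x,y'),(x',y)).
$$
Every kernel of the form $g(\gamma(x,x'),\varsigma(y,y'))$ is $2$-symmetric, whatever the function $g$ and the kernels $\gamma,\varsigma$.

By \cite[Lemma 3.2]{guella}, to each PDI kernel $\I$ corresponds a positive definite kernel $K^{\I}$. It differs from $\I$ by bounded continuous terms, each of which omits one of the four variables. The two kernels therefore have the same double integrals against measures with zero marginals.

\medskip
-\textbf{Operators}

Let $\Hs_1\subset L^2(P)$ and $\Hs_2\subset L^2(Q)$ be the subspaces of real functions of mean zero, and let $\Hs=\Hs_1\otimes\Hs_2$. The \textbf{operator} of a PDI kernel $\I$ is the positive trace class operator $K$ on $\Hs$ defined by
$$
\langle h,Kh'\rangle=\iint \I(z,z')h(z)h'(z')\,d[P\otimes Q](z)\,d[P\otimes Q](z').
$$
We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $hh^*$ for the operator $\langle h,\cdot\rangle h$, and $K_+$ for the positive part of a self-adjoint $K$.

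The \textbf{partial transpose} $K^\Gamma$ is obtained by exchanging $y$ and $y'$ in the integral kernel of $K$. The map $\Gamma$ is an isometric involution for $\|\cdot\|_2$. The operator of a $2$-symmetric kernel satisfies $K^\Gamma=K$.

An operator is \textbf{separable} if it lies in the $\|\cdot\|_2$-closed convex cone generated by the operators $uu^*\otimes vv^*$, with $u\in\Hs_1$ and $v\in\Hs_2$. These two notions come from the theory of entanglement \cite{peres,horodecki}.

We call a PDI kernel a \textbf{mixture} if its operator is separable. A Kronecker product of CND kernels has an operator $A\otimes B$ with $A,B\ge0$. Hence finite sums of such products are mixtures. So are the kernels $\int\gamma_t\otimes\varsigma_t\,d\sigma(t)$ with $\sigma\ge0$ and nonnegative CND factors, because the corresponding integral of operators converges in trace norm. In the other direction, every separable operator is a $\|\cdot\|_2$-limit of operators of finite sums
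\begin{equation}\label{finitesum}
\sum_{j}u_j(x)u_j(x')\,v_j(y)v_j(y'),
\end{equation}
with $u_j,v_j$ bounded and continuous, since such functions are dense in $L^2$.

\medskip
-\textbf{Sums of squares formulas}

A \textbf{real formula of size $[m,n,r]$} is a bilinear map $f:\R^m\times\R^n\to\R^r$ with $|f(x,y)|=|x||y|$. This is the same as an identity \eqref{sos}. For $1\le i\le d$ put
\begin{equation}\label{clifford}
C_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)}.
\end{equation}
These matrices are symmetric, satisfy $C_i^2=I$, and anticommute. Every nonempty product of distinct $C_i$ has trace zero. For a unit vector $y$, the vectors $C_1y,\dots,C_dy$ are orthonormal. Hence $f(x,y)=\sum_ix_iC_iy$ is a real formula of size $[d,2^d,2^d]$.

\medskip
-\textbf{Cuspidal representations}

Let $V$ be a symplectic space of dimension $2\ell$ over $\mathbb{F}_2$, and let $0\ne v\in V$. The stabilizer $G_v$ of $v$ in $\Sp(V)$ is a parabolic subgroup. It maps onto $\Sp(v^\perp/\langle v\rangle)\cong\Sp_{2\ell-2}(\mathbb{F}_2)$, and the kernel of this map is its unipotent radical. A complex representation is \textbf{cuspidal} if no unipotent radical of a proper parabolic subgroup fixes a nonzero vector.

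We use the following case of Lusztig's description of the unipotent representations of classical groups \cite{lusztig}. See also \cite[Table II]{lusztig2} and \cite[Chapter 13]{carter}.

\begin{theorem}[Lusztig]\label{lusztigthm}
Let $s\ge1$ and $\ell=s^2+s+1$. The group $\Sp_{2\ell-2}(\mathbb{F}_2)$ has an irreducible cuspidal unipotent representation $\rho$. Regard $\rho$ as a representation of $G_v$. Then $\operatorname{Ind}_{G_v}^{\Sp(V)}\rho$ is the sum of two irreducible representations whose dimensions have ratio $2^{2s+1}$.
\end{theorem}

\section{\textbf{Local sample size}}\label{local}

A \textbf{direction} is a bounded function $h\in\Hs$ of norm one. For small $\varepsilon$, the measure $\pi_{\varepsilon h}=(1+\varepsilon h)P\otimes Q$ is a probability with marginals $P$ and $Q$. Its $\chi^2$ divergence from $P\otimes Q$ is $\varepsilon^2$, and \eqref{energy} equals $\varepsilon^2\langle h,Kh\rangle$.

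Given $N$ independent observations, let $T_N$ be $N$ times the value of \eqref{energy} at the empirical measure and its own marginals. For a Kronecker product this is the usual HSIC or distance covariance statistic. Write $K=\sum_j\kappa_j\phi_j\phi_j^*$ with orthonormal $\phi_j$, and set
$$
L_{t,h}=\sum_j\kappa_j\big(Z_j+\sqrt t\,\langle h,\phi_j\rangle\big)^2,
$$
where the $Z_j$ are independent standard Gaussians. For $t=0$ we write $L_0$. Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$. If $K\neq0$, let $q_\alpha$ satisfy $\Prob(L_0>q_\alpha)=\alpha$.

\begin{defn}
Let $\D$ be a nonempty set of directions. The \textbf{local sample size} of a PDI kernel $\I$ is
$$
\tau(\I,\D)=\inf\{t\ge0:\ \Prob(L_{t,h}>q_\alpha)\ge\beta\ \text{ for all }h\in\D\}.
$$
The \textbf{index} of a positive Hilbert--Schmidt operator $K$ is
$$
\nu(K,\D)=\frac{\|K\|_2}{\inf_{h\in\D}\langle h,Kh\rangle}\in[1,\infty].
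$$
Both are taken to be infinite when $K=0$.
\end{defn}

The limit in the next result is of a classical type \cite{gregory}. What we need is that the constants are uniform in the kernel.

\begin{theorem}\label{pitman}
Let $\I$ be a PDI kernel with operator $K$, and let $h$ be a direction. If the observations have law $\pi_{\sqrt{t/N}\,h}$, then $T_N$ converges in law to $L_{t,h}$. Moreover, there are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for every $\D$
$$
c\,\nu(K,\D)\le\tau(\I,\D)\le C\,\nu(K,\D).
$$
\end{theorem}

So, as $\varepsilon\to0$, the test that rejects when $T_N>q_\alpha$ needs of the order of $\nu(K,\D)/\varepsilon^2$ observations to detect each $\pi_{\varepsilon h}$ with $h\in\D$. The same holds if $q_\alpha$ is replaced by a consistent estimate.

We denote by $\npdi(\D)$, $\nsym(\D)$ and $\nmix(\D)$ the infima of $\nu(K,\D)$ over the operators of PDI kernels, of $2$-symmetric PDI kernels, and of mixtures. The index is $\|\cdot\|_2$-continuous where it is finite. Hence $\nmix(\D)$ is also the infimum over all separable operators, and over the finite sums \eqref{finitesum}. In particular
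$$
\npdi(\D)\le\nsym(\D)\le\nmix(\D).
$$

Our examples lie in finite dimensional spaces, where the problem is one about matrices.

\begin{lem}\label{reduction}
Let $E_1\subset\Hs_1$ and $E_2\subset\Hs_2$ be spanned by finitely many bounded continuous functions, and let $\D\subset E_1\otimes E_2$.
\begin{enumerate}
\item[$(i)$] The numbers $\npdi(\D)$, $\nsym(\D)$, $\nmix(\D)$ are the infima of $\nu(K,\D)$ over the positive operators $K$ on $E_1\otimes E_2$ that are, respectively, arbitrary, $\Gamma$-invariant, and separable.
\item[$(ii)$] If $\D$ is the unit sphere of a subspace of dimension $d$, then $\npdi(\D)=\sqrt d$.
\end{enumerate}
\end{lem}

Such a space $E_1$ of dimension $m$ exists as soon as the support of $P$ has more than $m$ points, and likewise for $E_2$.

\section{\textbf{Mixtures of Kronecker products}}\label{mixtures}

Every PDI kernel can be replaced by a finite sum of Kronecker products at a controlled cost.

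\begin{theorem}\label{upper}
For all $P,Q$ and every set of directions $\D$:
\begin{enumerate}
\item[$(i)$] $\nmix(\D)\le3\,\npdi(\D)^2$;
\item[$(ii)$] if $P$ is supported on $k$ points, then $\nmix(\D)\le2\sqrt k\;\npdi(\D)$.
\end{enumerate}
\end{theorem}

For a single direction we have $\npdi=1$, so $\nmix\le3$ however complicated the direction is. Part $(ii)$ covers the $k$-sample problem with data in any Polish space.

The proof dominates an operator by a separable one. This idea underlies the robustness of entanglement of Vidal and Tarrach \cite{vidal}. There the cost is measured by the trace, and it grows with the dimension even in rank one. Here it is measured by the Hilbert--Schmidt norm, which allows a bound free of the dimension.

The exponent in $(i)$ cannot be lowered, even within the class studied in \cite{guella}.

\begin{theorem}\label{sharp}
Suppose that $P$ and $Q$ have infinite supports. For every $d\ge1$ there is a set of directions $\D$ such that
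$$
\npdi(\D)=\sqrt d,\qquad \nsym(\D)\le42\sqrt d,\qquad d\le\nmix(\D)\le3d.
$$
\end{theorem}

For instance, take uniform marginals on $[0,1]$. By Theorem \ref{pitman}, there are alternatives that one $2$-symmetric kernel detects with $O(\sqrt d)/\varepsilon^2$ observations, while every mixture needs at least $cd/\varepsilon^2$. The lower bound allows any CND factors and any number of terms. The better kernel can also be made consistent against all fixed alternatives. It suffices to add a small multiple of a product of Gaussian kernels, which changes the index as little as we wish.

\section{\textbf{$2$-symmetric kernels and sums of squares}}\label{squares}

We now show that $2$-symmetry has a cost of its own.

\begin{theorem}\label{formulagap}
Suppose that there is a real formula of size $[m,n,r]$, and that the supports of $P$ and $Q$ have more than $m$ and $n$ points respectively. Then there is a set of directions $\D$ such that
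$$
\sqrt n\le\npdi(\D)\le\sqrt r,\qquad \nsym(\D)=\nmix(\D)=\sqrt{mn}.
$$
\end{theorem}

With the formula given by \eqref{clifford}, this determines the worst loss in the $k$-sample problem up to a constant factor.

\begin{cor}\label{ksample}
If the support of $P$ has exactly $k\ge2$ points and that of $Q$ is infinite, then
$$
\sqrt{k-1}\le\sup_{\D}\frac{\nsym(\D)}{\npdi(\D)}\le\sup_{\D}\frac{\nmix(\D)}{\npdi(\D)}\le2\sqrt k,
$$
where the suprema are over the sets with $\npdi(\D)<\infty$.
\end{cor}

In that example the loss is only of order $\sqrt{\log\npdi}$. Shorter formulas give a larger loss.

\begin{theorem}\label{newformula}
For every $s\ge1$ there is a real formula of size
$$
\Big[m,\ n,\ \frac{mn}{2^{2s+1}+1}\Big],\qquad\text{with}\quad n=2^{s^2+s+2},\quad mn\le2^{(s+1)^4}.
$$
Consequently, for every $M\ge1$ there is a real formula of size $[M,M,r]$ with
$$
r\le 32\,M^2/4^{(\log_2M)^{1/4}}.
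$$
\end{theorem}

We follow the scheme of Hrube\v{s} \cite{hrubes}. It starts from matrices that pairwise commute or anticommute, and tensors them with unit vectors that are orthogonal whenever the matrices commute. Over $\mathbb{C}$ such vectors can be extracted from any symmetric matrix of low rank with the right pattern. Over $\R$ that matrix must be positive semidefinite, and we obtain one from Theorem \ref{lusztigthm}. For $s=1$ the configuration is essentially that of the $63$ root lines of $E_7$, which was used in zero-error communication in \cite{leung}.

\begin{cor}\label{superlog}
Suppose that $P$ and $Q$ have infinite supports. There are sets of directions $\D$, with $\nu=\npdi(\D)$ finite and arbitrarily large, such that
$$
\nsym(\D)\ge\tfrac12\,2^{(\log_2\nu)^{1/4}}\,\nu .
$$
\end{cor}

This lower bound applies to every bounded continuous PDI kernel that is a function of a distance on $X$ and a distance on $Y$, for any choice of the two distances.

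Our best upper bound for $\nsym$ in terms of $\npdi$ alone is the quadratic one of Theorem \ref{upper}. By Theorem \ref{formulagap}, a general bound $\nsym\le C\npdi^{2-\delta}$ with $0<\delta<1$ would force $r\ge c\,n^{2/(2-\delta)}$ for real formulas of size $[n,n,r]$. We know of no superlinear lower bound for such formulas.

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Section \ref{local}}}

\begin{proof}[\textbf{Proof of Theorem \ref{pitman}}]
Let $\varphi_0$ be the canonical feature map of $K^\I$. It is a bounded continuous map from $X\times Y$ to a separable Hilbert space. Center it in each variable:
$$
\varphi(x,y)=\varphi_0(x,y)-\int\varphi_0(\cdot,y)\,dP-\int\varphi_0(x,\cdot)\,dQ+\int\varphi_0\,d[P\otimes Q].
$$
Put $Jh=\int h\varphi\,d[P\otimes Q]$ for $h\in\Hs$. Then $K=J^*J$, and the covariance of $\varphi$ under $P\otimes Q$ is $JJ^*$. Centering does not change integrals against measures with zero marginals, so
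$$
T_N=\Big\|N^{-1/2}\sum_i\varphi(X_i,Y_i)-N^{-3/2}\sum_{i,j}\varphi(X_i,Y_j)\Big\|^2 .
$$

Under $P\otimes Q$ the $N^2$ terms of the double sum are orthogonal in $L^2$, so the second term has mean square $O(1/N)$. The log likelihood ratio of the sample under $\pi_{\sqrt{t/N}\,h}$ is
$$
\sqrt{t/N}\sum_ih(X_i,Y_i)-t/2+o_{\Prob}(1).
$$
The alternatives are therefore contiguous, and the second term is negligible under them as well. By the central limit theorem in Hilbert space and Le Cam's third lemma \cite[Section 3.10]{vw}, the first term converges under the alternatives to a Gaussian vector with mean $\sqrt t\,Jh$ and covariance $JJ^*$. Its squared norm has the law of $L_{t,h}$.

For the second claim assume $\|K\|_2=1$, and put $a=t\langle h,Kh\rangle$. Since $K^2\le K$, we have $t\|Kh\|^2\le a$. Therefore
$$
\E L_{t,h}=\tr K+a,\qquad \operatorname{Var}L_{t,h}=2+4t\|Kh\|^2\le2+4a,
$$
$$
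\E|L_{t,h}-L_0|\le a+2\sqrt a .
$$
Chebyshev's inequality gives $q_\alpha\le\tr K+\sqrt{2/\alpha}$. For $a>\sqrt{2/\alpha}$ it then gives
$$
\Prob(L_{t,h}\le q_\alpha)\le\frac{2+4a}{(a-\sqrt{2/\alpha})^2}.
$$
This is at most $1-\beta$ whenever $a\ge C(\alpha,\beta)$, which proves the upper bound.

The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $p$ of degree at most two in Gaussian variables satisfies
$$
\Prob(|p|<\delta)\le C_0(\delta/\|p\|_{L^2})^{1/2},
$$
with an absolute constant $C_0$. It passes to nonzero $L^2$ limits. We apply it to $L_0-q_\alpha$, whose $L^2$ norm is at least $\sqrt2$. Together with Markov's inequality, it yields
$$
\Prob(L_{t,h}>q_\alpha)\le\alpha+C_0\sqrt\delta+(a+2\sqrt a)/\delta .
$$
Choose $\delta$ with $C_0\sqrt\delta=(\beta-\alpha)/2$. The right side is then less than $\beta$ whenever $a\le c(\alpha,\beta)$, which proves the lower bound.
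\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{reduction}}]
Compression to $E_1\otimes E_2$ preserves positivity, $\Gamma$-invariance and separability. It does not increase $\|K\|_2$, and it does not change $\langle h,Kh\rangle$ for $h\in\D$.

Conversely, take orthonormal bases $(e_a)$ of $E_1$ and $(f_b)$ of $E_2$ consisting of bounded continuous functions. A positive matrix $K$ is the operator of the positive definite kernel
$$
\sum_{a,b,a',b'}K_{ab,a'b'}\,e_a(x)f_b(y)e_{a'}(x')f_{b'}(y'),
$$
which is $2$-symmetric if $K^\Gamma=K$. This proves $(i)$.

For $(ii)$, the projection $\Pi$ onto the subspace has index $\sqrt d$. Every positive $K$ satisfies
$$
d\inf_{h\in\D}\langle h,Kh\rangle\le\tr(K\Pi)\le\sqrt d\,\|K\|_2,
$$
so no index is smaller.
\end{proof}

\subsection{\textbf{Section \ref{mixtures}}}

Each part of Theorem \ref{upper} rests on a domination lemma.

\begin{lem}\label{domtrace}
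For every positive operator $K$ of finite rank on $\Hs$ there is a separable $S\ge K$ with $\|S\|_2\le3\tr K$.
\end{lem}

\begin{proof}
By the spectral theorem and the triangle inequality, it suffices to treat $K=hh^*$ with $\|h\|=1$. Take a singular value decomposition $h=\sum_i\lambda_ie_i\otimes f_i$, and set
$$
S=hh^*+(hh^*)^\Gamma+\Big(\sum_i\lambda_ie_ie_i^*\Big)\otimes\Big(\sum_i\lambda_if_if_i^*\Big).
$$
Each of the three terms has Hilbert--Schmidt norm one.

Suppose first that the decomposition is finite. With independent standard Gaussians $Z_i$, let
$$
u=\sum_i\sqrt{\lambda_i}Z_ie_i,\qquad v=\sum_i\sqrt{\lambda_i}Z_if_i.
$$
The formula for Gaussian fourth moments gives $S=\E[uu^*\otimes vv^*]$, so $S$ is separable. Since $\E[u\otimes v]=h$, the difference $S-hh^*$ is the covariance of $u\otimes v$, which is positive. In general, truncate the decomposition and pass to the limit in $\|\cdot\|_2$.
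\end{proof}

\begin{lem}\label{domdim}
For every positive operator $K$ on $\R^m\otimes\R^n$ there is a separable $S\ge K$ with $\|S\|_2\le2\sqrt{m+1}\,\|K\|_2$.
\end{lem}

\begin{proof}
Write operators as $m\times m$ arrays of $n\times n$ blocks. Let $T$ minimize the coercive function
$$
T\mapsto\|T\|_2^2+\|(K-I\otimes T)_+\|_2^2
$$
over the symmetric $n\times n$ matrices, and put $B=(K-I\otimes T)_+$. The map $M\mapsto\|M_+\|_2^2$ is the squared distance to the cone of negative semidefinite matrices. It is therefore differentiable, with gradient $2M_+$. Stationarity, comparison with $T=0$, and the definition of $B$ give respectively
\begin{equation}\label{variational}
T=\sum_aB_{aa}\ge0,\qquad\|T\|_2^2+\|B\|_2^2\le\|K\|_2^2,\qquad K\le I\otimes T+B.
\end{equation}

Let $Z$ be a standard Gaussian vector in $\R^m$. Since $(B^\Gamma)_{ab}=B_{ba}$, we have
$$
S_0:=\E\Big[ZZ^*\otimes\sum_{a,b}Z_aZ_bB_{ab}\Big]=I\otimes T+B+B^\Gamma .
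$$
Both factors inside the expectation are positive, so $S_0$ is separable.

We claim that $I\otimes\sum_aB_{aa}+B^\Gamma\ge0$ for every positive $B$. By linearity we may assume $B=ww^*$, where $w=(w_1,\dots,w_m)$ and $w_a\in\R^n$. For $z=(z_1,\dots,z_m)$ put $M_{ab}=\langle z_a,w_b\rangle$. The quadratic form at $z$ is
$$
\sum_{a,b}M_{ab}^2+\sum_{a,b}M_{ab}M_{ba}=\frac12\sum_{a,b}(M_{ab}+M_{ba})^2\ge0,
$$
which proves the claim.

Hence $S_0\ge B$. By \eqref{variational}, the separable operator $S=I\otimes T+S_0$ dominates $K$. Finally,
$$
\|S\|_2\le2\sqrt m\,\|T\|_2+2\|B\|_2\le2\sqrt{m+1}\,\|K\|_2,
$$
by the Cauchy--Schwarz inequality and \eqref{variational}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Let $K$ be the operator of a PDI kernel, with $\|K\|_2=1$ and $\nu=\nu(K,\D)<\infty$.

For $(i)$, put $\theta=1/(2\nu)$ and $K'=(K-\theta I)_+$, which has finite rank. For $h\in\D$ we have
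$$
\langle h,K'h\rangle\ge\langle h,Kh\rangle-\theta\ge\theta.
$$
The inequality $(\kappa-\theta)_+\le\kappa^2/(4\theta)$ gives $\tr K'\le1/(4\theta)$. Lemma \ref{domtrace} provides a separable $S\ge K'$ with
$$
\nu(S,\D)\le\frac{3\tr K'}{\theta}\le\frac{3}{4\theta^2}=3\nu^2 .
$$

For $(ii)$, note that $\dim\Hs_1\le k-1$. Compress $K$ to $\Hs_1\otimes E$, where $E$ runs through an increasing sequence of finite dimensional subspaces with dense union in $\Hs_2$. The compressions converge to $K$ in $\|\cdot\|_2$, so their indices converge to $\nu$. Applying Lemma \ref{domdim} to each of them gives $\nmix(\D)\le2\sqrt k\,\nu$.

In both cases we conclude by taking the infimum over $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Put $n=2^d$. By Lemma \ref{reduction} we may work in $\R^n\otimes\R^n$, which we identify with the $n\times n$ matrices. The matrices $h_i=C_i/\sqrt n$ from \eqref{clifford} are orthonormal. Let $\Pi=\sum_ih_ih_i^*$, and let $\D$ be the unit sphere of the range of $\Pi$. Then $\npdi(\D)=\sqrt d$, and Theorem \ref{upper} gives $\nmix(\D)\le3d$.

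\smallskip
$\bullet$ \emph{The lower bound for mixtures.} For unit vectors $u,v$, the vectors $C_iv$ are orthonormal. Hence
$$
\tr\big[(uu^*\otimes vv^*)\Pi\big]=\frac1n\sum_i\langle u,C_iv\rangle^2\le\frac1n .
$$
The space has dimension $n^2$, so every separable $S$ satisfies
$$
d\inf_{h\in\D}\langle h,Sh\rangle\le\tr(S\Pi)\le\frac{\tr S}{n}\le\|S\|_2.
$$
Thus $\nmix(\D)\ge d$.

\smallskip
$\bullet$ \emph{The $2$-symmetric kernel.} The operator $\Pi+\Pi^\Gamma$ is $\Gamma$-invariant but need not be positive. We correct it by a $\Gamma$-invariant term of norm $O(\sqrt d)$.

The operators $b_i=C_i\otimes C_i$ are commuting symmetric involutions. Put $D=\sum_ib_i$. Let $F$ be the flip $u\otimes v\mapsto v\otimes u$, a symmetric involution that commutes with $D$. The entry of $(h_ih_i^*)^\Gamma$ in position $(ab,a'b')$ is $(C_i)_{ab'}(C_i)_{a'b}/n$, which is also the entry of $Fb_i/n$. Therefore
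\begin{equation}\label{ptbound}
\Pi^\Gamma=FD/n\ge-|D|/n .
\end{equation}

Let $\Sigma_j$ be the $j$-th elementary symmetric polynomial in $b_1,\dots,b_d$. The recursion $D\Sigma_j=(j+1)\Sigma_{j+1}+(d-j+1)\Sigma_{j-1}$ gives
$$
24\,\Sigma_4=D^4-(6d-8)D^2+3d(d-2)I .
$$
A product of four distinct $C_i$ is a symmetric matrix, so $\Sigma_4^\Gamma=\Sigma_4$. Since also $I^\Gamma=I$, the operator
$$
R=D^4-(6d-8)D^2+19d^2I
$$
is $\Gamma$-invariant. For real $x$ we have
$$
x^4-6x^2+19=\tfrac12(x^2-6)^2+\tfrac12x^4+1\ge|x|.
$$
Applied to the eigenvalues of $D/\sqrt d$, this shows that $R\ge d^{3/2}|D|$. By \eqref{ptbound}, the $\Gamma$-invariant operator
$$
K=\Pi+\Pi^\Gamma+\frac{R}{n\,d^{3/2}}
$$
satisfies $K\ge\Pi$. In particular $K$ is positive, and $\langle h,Kh\rangle\ge1$ on $\D$.

It remains to bound $\|K\|_2$. Nonempty products of distinct $b_i$ have trace zero. So $n^{-2}\tr D^{2j}$ is the $2j$-th moment of a sum of $d$ independent signs, which is at most $3d^2$ for $j=2$ and at most $105d^4$ for $j=4$. Hence
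$$
\|R\|_2\le(\sqrt{105}+6\sqrt3+19)\,nd^2\le40\,nd^2 .
$$
As $\|\Pi\|_2=\|\Pi^\Gamma\|_2=\sqrt d$, we obtain $\|K\|_2\le42\sqrt d$.
\end{proof}

\subsection{\textbf{Section \ref{squares}}}

\begin{proof}[\textbf{Proof of Theorem \ref{formulagap}}]
By Lemma \ref{reduction} we may work in $\R^m\otimes\R^n$. Write $f_j(x,y)=\langle a_j,x\otimes y\rangle$ and $A=\sum_{j=1}^ra_ja_j^*$. Let $\D$ be the unit sphere of the range of $A$.

The rank of $A$ is the dimension of the span of the values of $f$. It is at most $r$. It is at least $n$, because $f(x,\cdot)$ is injective for $x\neq0$. Lemma \ref{reduction}$(ii)$ now gives the bounds on $\npdi(\D)$.

The formula says that $\langle x\otimes y,A(x\otimes y)\rangle=|x|^2|y|^2$, and the same then holds for $A^\Gamma$. A symmetric $\Gamma$-invariant matrix is determined by this biquadratic form, by polarization in $x$ and in $y$. Hence
$$
A+A^\Gamma=2I,\qquad\tr A=mn .
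$$
If $S\ge0$ and $S^\Gamma=S$, then $\tr(SA)=\tr(SA^\Gamma)$, so both traces equal $\tr S$. It follows that
$$
mn\inf_{h\in\D}\langle h,Sh\rangle\le\tr(SA)=\tr S\le\sqrt{mn}\,\|S\|_2 .
$$
Thus $\nsym(\D)\ge\sqrt{mn}$. The identity operator is separable and has index $\sqrt{mn}$, which gives both equalities.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{ksample}}]
For the lower bound, apply Theorem \ref{formulagap} to the formula of size $[k-1,2^{k-1},2^{k-1}]$ given by \eqref{clifford}. The upper bound is Theorem \ref{upper}$(ii)$.
\end{proof}

For Theorem \ref{newformula}, fix $s\ge1$ and put $\ell=s^2+s+1$ and $g=2^{2s+1}+1$. Let $V=\mathbb{F}_2^\ell\times\mathbb{F}_2^\ell$, with the symplectic form
$$
\omega((a,b),(a',b'))=a\cdot b'+a'\cdot b.
$$

\begin{lem}\label{vectors}
There are an integer $m\le2^{\ell^2+\ell}$, labels $v_1,\dots,v_m\in V$ (with repetitions), and unit vectors $z_1,\dots,z_m\in\R^{m/g}$, such that $\langle z_i,z_j\rangle=0$ whenever $i\ne j$ and $\omega(v_i,v_j)=0$.
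\end{lem}

\begin{proof}
Let $W$ be the induced representation of Theorem \ref{lusztigthm}, with its natural unitary structure. The group $G=\Sp(V)$ is transitive on the nonzero vectors, so $W$ is an orthogonal sum
$$
W=\bigoplus_{v\in V\setminus\{0\}}W_v
$$
whose summands are permuted by $G$. The stabilizer $G_v$ acts on $W_v$ through an irreducible cuspidal representation of $\Sp(v^\perp/\langle v\rangle)$.

Let $W'$ be the smaller irreducible summand of $W$, so that $\dim W'=\dim W/g$. Let $\Pi$ be the orthogonal projection onto $W'$, and let $\Pi_{vw}:W_w\to W_v$ be its blocks. Note that $\Pi$ commutes with $G$.

\smallskip
$\bullet$ \emph{Diagonal blocks.} The block $\Pi_{vv}$ commutes with $G_v$, so it is a scalar by Schur's lemma. By transitivity the scalar does not depend on $v$. Taking traces gives $\Pi_{vv}=I/g$.

\smallskip
$\bullet$ \emph{Blocks with $v\ne w$ and $\omega(v,w)=0$.} The vectors $v,w$ are linearly independent over $\mathbb{F}_2$. So there is $v'$ with $\omega(v,v')=1$ and $\omega(w,v')=0$. Then $V$ is the orthogonal sum of $\langle v,v'\rangle$ and a symplectic space $V_0$. We have $w\in V_0$ and $V_0\cong v^\perp/\langle v\rangle$.

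Let $U$ be the unipotent radical of the stabilizer of $w$ in $\Sp(V_0)$, acting as the identity on $\langle v,v'\rangle$. It fixes $v$ and $w$. It acts trivially on
$$
w^\perp/\langle w\rangle=\langle v,v'\rangle\oplus(w^\perp\cap V_0)/\langle w\rangle,
$$
and hence trivially on $W_w$. Since $\Pi_{vw}$ commutes with $U$, its image consists of vectors of $W_v$ fixed by $U$. But $W_v$ is a cuspidal representation of $\Sp(V_0)$, so the only such vector is zero. Therefore $\Pi_{vw}=0$.

\smallskip
Now regard $W$ as a real Euclidean space, of dimension $m$. Choose a real orthonormal basis $e_1,\dots,e_m$ such that each $e_i$ lies in one summand $W_{v_i}$, and put $z_i=\sqrt g\,\Pi e_i$. These vectors lie in $W'$, which has real dimension $m/g$. They satisfy
$$
\langle z_i,z_j\rangle=g\operatorname{Re}\langle e_i,\Pi e_j\rangle.
$$
The two computations above show that they are unit vectors with the required orthogonality.

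Finally, $(\dim\rho)^2\le|\Sp_{2\ell-2}(\mathbb{F}_2)|\le2^{2(\ell-1)^2+\ell-1}$. Since $\ell\ge3$, we obtain
$$
m=2(4^\ell-1)\dim\rho\le2^{\ell^2+(\ell+3)/2}\le2^{\ell^2+\ell},
$$
as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{newformula}}]
Let $\sigma_{00}=I_2$, and let $\sigma_{10},\sigma_{01},\sigma_{11}$ be the three Pauli matrices. For $v=(a,b)\in V$ put
$$
\sigma_v=\sigma_{a_1b_1}\otimes\dots\otimes\sigma_{a_\ell b_\ell}.
$$
These matrices are Hermitian and unitary, and $\sigma_v\sigma_w=(-1)^{\omega(v,w)}\sigma_w\sigma_v$. Regard them as real symmetric orthogonal matrices on $\R^n$, where $n=2^{\ell+1}$. If $\omega(v,w)=1$, then $\sigma_v\sigma_w$ is antisymmetric, so $\langle\sigma_vy,\sigma_wy\rangle=0$ for all $y\in\R^n$.

With the labels and vectors of Lemma \ref{vectors}, define
$$
f(x,y)=\sum_{i=1}^mx_i\,z_i\otimes\sigma_{v_i}y\ \in\ \R^{m/g}\otimes\R^n .
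$$
Then
$$
|f(x,y)|^2=\sum_{i,j}x_ix_j\langle z_i,z_j\rangle\langle\sigma_{v_i}y,\sigma_{v_j}y\rangle .
$$
Let $i\ne j$. The first inner product vanishes if $\omega(v_i,v_j)=0$, and the second vanishes if $\omega(v_i,v_j)=1$. So only the diagonal terms remain, and $|f(x,y)|^2=|x|^2|y|^2$. The formula has size $[m,n,mn/g]$. Since $\ell+1\le(s+1)^2$, we have $mn\le2^{(\ell+1)^2}\le2^{(s+1)^4}$.

For the second statement put $\lambda=(\log_2M)^{1/4}$. If $\lambda<2$, the formula $x\otimes y$, with $r=M^2$, suffices. Otherwise take $s=\lfloor\lambda\rfloor-1\ge1$, so that $m,n\le M$. Pad $x,y\in\R^M$ with zeros, cut them into blocks of lengths $m$ and $n$, and apply $f$ to every pair of blocks. Since $s>\lambda-2$, this gives a formula with
$$
r=\Big\lceil\frac Mm\Big\rceil\Big\lceil\frac Mn\Big\rceil\frac{mn}{g}\le\frac{4M^2}{2^{2s+1}}\le\frac{32M^2}{4^{\lambda}}
$$
squares.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{superlog}}]
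Apply Theorem \ref{formulagap} to the first formula of Theorem \ref{newformula}. The number $\nu=\npdi(\D)$ is at least $\sqrt n$, so it tends to infinity with $s$. Also $\log_2\nu\le(s+1)^4$. Hence
$$
\frac{\nsym(\D)}{\nu}\ge\sqrt{2^{2s+1}+1}\ge2^{s}\ge\tfrac12\,2^{(\log_2\nu)^{1/4}},
$$
as claimed.
\end{proof}

\end{document}
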